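# EXACT ACROSS-THE-FUNCTION CONFIDENCE SETS FROM THE CROSS VALIDATED SMOOTHING SPLINE UNDER SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function is observed once at each of $n$ points, with independent symmetric errors of unknown and possibly unequal sizes. We ask whether the smoothing spline can give confidence statements whose average coverage holds for every function, however rough. We construct sets for which the expected number of true values missed is exactly a prescribed integer, for every $n$, every function and all such error laws. The smoothing parameter may be chosen by generalized cross validation (GCV) from the same data.

Sets with this guarantee cannot shrink to points, and we determine how short they can be. With normal errors, any procedure having 95% average coverage for all functions and all $\sigma$ has expected mean length at least $1.96\sigma$, half the length of $y_i\pm1.96\sigma$. For equally spaced data, our sets based on the periodic spline, with GCV over a fine grid, attain this bound asymptotically at every function of bounded variation. They also attain the corresponding bounds for other identically distributed symmetric unimodal errors with finite variance, and under the spline prior when the leverage is at most one half. A split sample version obeys a sharp tail bound on the number of points actually missed. For normal errors and functions of bounded variation, a known lower bound on $\sigma^2$ reduces the best limiting length if and only if it exceeds half the true variance.

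Key words: Spline smoothing, cross-validation, average coverage, symmetric errors

## 1. INTRODUCTION

Suppose that

$$y_i=g_i+\varepsilon_i,\qquad g_i=g(t_i),\qquad i=1,\dots,n. \tag{1.1}$$

Let $g_{n,\lambda}$ be the smoothing spline with penalty $\lambda\int (g^{(m)})^2$, and let $A(\lambda)=(a_{ij}(\lambda))$ be the matrix taking $y$ to the fitted values. Wahba (1981, 1983) proposed the intervals

$$g_{n,\hat\lambda}(t_i)\pm1.96\,\hat\sigma(\hat\lambda)\sqrt{a_{ii}(\hat\lambda)},\qquad 
\hat\sigma^2(\lambda)=\frac{\|(I-A(\lambda))y\|^2}{\operatorname{tr}(I-A(\lambda))}, \tag{1.2}$$

where $\hat\lambda$ is the GCV estimate. She judged them by the fraction of the $g_i$ that they cover.

The 1981 report includes an attempt to break the method with a discontinuous function. The variance was overestimated by factors of about 30 to 300, yet every replication missed just two points. On the other hand, a smooth function with $n=32$ brought the average coverage down to 12% (her Tables 4 and 5). These experiments raise two questions. Is there a version of (1.2) that no function can defeat, at any sample size, with the noise level unknown? If so, how long must its intervals be?

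A *procedure* is a family of sets $C_i(y)\subset\mathbb R$, $i=1,\dots,n$, jointly Borel in $y$ and the point to be covered. With $|C_i|$ denoting Lebesgue measure, put

$$M=\#\{i:g_i\notin C_i(y)\},\qquad L=\frac1n\sum_{i=1}^n|C_i(y)|.$$

For $0<\alpha<1$, the procedure has *level* $1-\alpha$ over a class of error laws if $EM\le\alpha n$ for every $g\in\mathbb R^n$ and every law in the class. We use two classes:

- In $\mathcal S$ the errors are independent and symmetric about zero. Their laws may differ, be discrete or degenerate, or have no moments.
- In $\mathcal N(\sigma_0)$ they are independent $N(0,\sigma^2)$, with $\sigma>0$ and $\sigma\ge\sigma_0$. Thus $\mathcal N(0)$ is Wahba's error model.

We write $z=\Phi^{-1}(1-\alpha/2)$. The work proceeds in four steps.

1. We observe that when $a_{ii}=1/2$, the $i$th residual and the $i$th estimation error have the same distribution. This leads to procedures with $EM=k$ exactly throughout $\mathcal S$. They are the only exact procedures whose $i$th length is finite and does not depend on $y_i$ (Theorem 1).
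2. We bound $EL$ from below, for every $n$ and every procedure of level $1-\alpha$ (Theorem 2).
3. We show that the periodic cross validated spline attains these bounds asymptotically, for functions of bounded variation with symmetric unimodal errors of finite variance, and under the spline prior with leverage at most $1/2$ (Theorem 3).
4. We bound the tail of $M$ for a split sample version (Theorem 4). We use this to find what a lower bound on $\sigma^2$ is worth when the errors are normal (Theorem 5).

The guarantee concerns the design points only, and it has a price. Under the spline prior with leverage $a\le1/2$, our sets are asymptotically longer than the Bayes intervals that use the true $\sigma$ and $\lambda$ by the factor

$$\frac1{2\sqrt{a(1-a)}}, \tag{1.3}$$

and no procedure of level $1-\alpha$ over $\mathcal N(0)$ does better. The factor is 1 at $a=.5$, 1.25 at $a=.2$ and 1.67 at $a=.1$. It is unbounded as $a\to0$. The method is therefore most attractive when the fit uses an appreciable part of the degrees of freedom.

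The average coverage of (1.2) for smooth functions was analyzed by Nychka (1988). Sniekers and van der Vaart (2015) prove asymptotic coverage of inflated Bayesian intervals under a polished tail condition. Cai, Low and Ma (2014) obtain adaptive average coverage over ranges of smoothness classes. Armstrong, Kolesár and Plagborg-Møller (2022) need no smoothness, but they need known or consistently estimated variances, and their data based guarantee is asymptotic. Our coverage statement requires neither smoothness, information on the variance, nor large $n$.

For arbitrary $g$, Baraud (2004), extending Li (1989), found the order of magnitude of the best confidence balls when $\sigma^2$ is only partly known. Genovese and Wasserman (2008) treat bands. We borrow from this literature the device of relabelling noise as signal, and for average coverage we obtain exact constants.

Our construction tries out candidate responses and ranks their residuals, an idea from conformal prediction (Vovk, Gammerman and Shafer (2005)). The argument there rests on exchangeability of the observations, which fails in (1.1). We use a sign change instead, a classical tool for a common center of symmetry (Hartigan (1969)). Barber (2020) and Medarametla and Candès (2021) show that, for nonatomic covariates, a distribution-free confidence interval for a binary regression or a conditional median at a new point must also be a prediction interval. At the observed points, under symmetry, we find that half the length of a prediction interval is both necessary and asymptotically sufficient. Other recent conformal constructions are those of Zhang and Tuoto (2026), for the means of units sampled from a common population, and Zheng, Zhou and Zhu (2026), for latent parameters under a specified observation model.

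## 2. THE COVERAGE OF THE REFLECTED SETS

Fix $\lambda$, and let $a=\operatorname{tr}A/n$ and $R=\|Ay-g\|^2/n$. For errors with common variance $\sigma^2$, the identity behind Mallows (1973) reads $(1-a)E\hat\sigma^2=ER+(1-2a)\sigma^2$. Equivalently,

$$a\,E\hat\sigma^2-ER=(2a-1)(E\hat\sigma^2-\sigma^2). \tag{2.1}$$

The left side compares the estimated average posterior variance with the actual mean square error. At $a=1/2$ they agree for every $g$, however badly $\sigma^2$ is estimated.

The agreement extends to whole distributions. Let $\mu_i$ be the fit at $t_i$ with $y_i$ left out, so that $g_{n,\lambda}(t_i)=a_{ii}y_i+(1-a_{ii})\mu_i$ (Craven and Wahba (1979)). Reset the weight $a_{ii}$ to $1/2$. The residual and the error of the resulting estimate are

$$y_i-\tfrac12(y_i+\mu_i)=\tfrac12(g_i-\mu_i+\varepsilon_i),\qquad 
g_i-\tfrac12(y_i+\mu_i)=\tfrac12(g_i-\mu_i-\varepsilon_i).$$

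These have the same law throughout $\mathcal S$. We now put this in a form that allows $\lambda$ to depend on the data.

A *$k$-rule* is a Borel map $F$ assigning to each $y\in\mathbb R^n$ a set of $k$ indices, which we call flagged. Let $y^{i,u}$ denote $y$ with its $i$th entry replaced by $u$. The *reflected sets* of $F$ are

$$C_i^F(y)=\tfrac12(y_i+S_i),\qquad S_i=\{u:\ i\notin F(y^{i,u})\}. \tag{2.2}$$

Thus $\theta$ is accepted when the mirror image of $y_i$ in $\theta$ would not be flagged. The set $S_i$ does not depend on $y_i$.

**Theorem 1.** *(a) For every $k$-rule, every $g\in\mathbb R^n$ and every error law in $\mathcal S$,*

$$P\{g_i\notin C_i^F(y)\}=P\{i\in F(y)\},\quad i=1,\dots,n,\qquad\text{and}\qquad EM=k. \tag{2.3}$$

*(b) Conversely, suppose a procedure has $EM=k$ for every $g$ and every law in $\mathcal S$, and each $|C_i(y)|$ is finite and does not depend on $y_i$. Then $F(y)=\{i:y_i\notin C_i(y)\}$ is a $k$-rule, and for all $i$ and $y$ the sets $C_i(y)$ and $C_i^F(y)$ differ by a null set.*

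The guarantee can be made local. If $F$ flags one point in each of a series of disjoint blocks of 20, then by (2.3) the average coverage is exactly 95% in every block, including those that contain a peak or a jump.

*Proof.* (a) We have $g_i\notin C_i^F(y)$ exactly when $i\in F(y^{i,2g_i-y_i})$. The vector $y^{i,2g_i-y_i}$ is obtained by changing the sign of $\varepsilon_i$, so it has the law of $y$. This gives the first statement. Summing over $i$ gives the second.

(b) Taking $g=y$ and $\varepsilon=0$ shows that $F(y)$ has $k$ elements. Fix $i$ and the $y_j$, $j\ne i$, and put $T(u)=2C_i(y^{i,u})-u$. Given $u$ and $u'$, take $g_i=(u+u')/2$ and $\varepsilon_i=\pm(u-u')/2$ with equal probabilities. For $j\ne i$ take $g_j=y_j$ and $\varepsilon_j=0$. When $y^{i,u}$ is observed,

$$M=k-1\{u\notin S_i\}+1\{u'\notin T(u)\}.$$

The same formula with $u$ and $u'$ exchanged holds at $y^{i,u'}$. Hence $EM=k$ gives

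$$1\{u'\in T(u)\}+1\{u\in T(u')\}=1\{u\in S_i\}+1\{u'\in S_i\}.$$

It follows that $T(u)\supset S_i$ for $u\in S_i$, and $T(u)\subset S_i$ for $u\notin S_i$. If $S_i$ is empty, so is every $T(u)$. Finiteness of $|T(u)|$ excludes $S_i=\mathbb R$. In the remaining case both kinds of $u$ occur, so the constant value of $|T(u)|$ equals $|S_i|$. Both inclusions are then equalities up to null sets. ∎

To apply the theorem to the spline, assume $a_{ii}<1$ and let $H(\lambda)=(h_{ij})$ be $I-A(\lambda)$ with each row divided by its diagonal entry. Then $r=H(\lambda)y$ has entries $r_i=y_i-\mu_i$. We flag the $k$ largest $|r_i|$, where $1\le k<n$, breaking ties by index.

For fixed $\lambda$ the sets can be computed as in conformal ridge regression. Suppose $|h_{ji}|<1$ for $j\ne i$, and put $x=u-\mu_i$ and $c_j=r_j-h_{ji}r_i$. The residuals of $y^{i,u}$ are $x$ at $i$ and $c_j+h_{ji}x$ at $j$. The inequality $|x|\le|c_j+h_{ji}x|$ defines an interval containing zero, with endpoints

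$$\frac{c_j}{1-h_{ji}}\qquad\text{and}\qquad\frac{-c_j}{1+h_{ji}}.$$

Let $x^+$ be the $k$th largest right endpoint and $x^-$ the $k$th smallest left endpoint, over $j\ne i$. Apart from its endpoints, $C_i^F$ is the interval

$$\tfrac12(y_i+\mu_i)+\tfrac12[x^-,x^+]. \tag{2.4}$$

The *GCV rule* flags the $k$ entries of $H(\hat\lambda(y))y$ that are largest in absolute value. Here $\hat\lambda(y)$ is the smallest minimizer of the GCV function over a finite grid $\Lambda$. It is recomputed for each trial value $u$ in (2.2). The GCV function is quadratic in $u$ for each $\lambda$, so $C_i^F$ is a finite union of intervals. Replacing it by its convex hull gives an interval and preserves $EM\le k$.

## 3. LOWER BOUNDS ON THE LENGTH

**Theorem 2.** *The following hold for every $n$.*

*(a) Let a procedure have level $1-\alpha$ over $\mathcal S$. Suppose the errors are independent with a common symmetric density that is nonincreasing on $[0,\infty)$, and define $q$ by $P\{|\varepsilon_1|\le q\}=1-\alpha$. Then $EL\ge q$ for every $g$.*

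*(b) Let a procedure have level $1-\alpha$ over $\mathcal N(\sigma_0)$. Suppose $y$ is normal with any mean and with covariance $\Sigma\succeq\sigma^2I$, and every diagonal entry of $\Sigma^{-1}$ equals $1/v$. Then, for all $s>0$ with $\sigma_0\le s\le\sigma$,*

$$EL\ge2z\sqrt{s^2(1-s^2/v)}. \tag{3.1}$$

*Proof.* (a) Let $y'=g+\varepsilon'$ be an independent copy of $y$, and put $G=(y+y')/2$. Condition on the $n$ unordered pairs $\{y_i,y_i'\}$. Then $G$ is fixed, and the $y_i-G_i$ are independent and symmetric. The level condition applies conditionally, and so

$$\frac1n\sum_i P\{G_i\in C_i(y)\}\ge1-\alpha. \tag{3.2}$$

Now condition on $y$ instead. The event $G_i\in C_i(y)$ requires $\varepsilon_i'$ to lie in a set of measure $2|C_i(y)|$. Its probability is at most $\psi(|C_i(y)|)$, where $\psi(x)=P\{|\varepsilon_1|\le x\}$. The function $\psi$ is concave, and strictly increasing until it reaches 1. Jensen's inequality gives $\psi(EL)\ge1-\alpha$, and hence $EL\ge q$.

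(b) Write $y=G+sZ$, where $G$ is normal with covariance $\Sigma-s^2I$ and $Z$ is an independent standard normal vector. Conditioning on $G$ gives (3.2). Given $y$, the vector $G$ is normal with covariance $s^2I-s^4\Sigma^{-1}$, whose diagonal entries equal $\tau^2=s^2(1-s^2/v)$. If $\tau=0$ there is nothing to prove. Otherwise argue as in (a), with $\psi(x)=2\Phi(x/2\tau)-1$. ∎

For fixed $g$ and normal errors we have $v=\sigma^2$. Taking $s^2=\sigma^2/2$ gives

$$EL\ge z\sigma\qquad\text{whenever }\sigma_0^2\le\sigma^2/2. \tag{3.3}$$

This is the bound of part (a), although coverage is now demanded only for normal errors of equal variance.

We next apply (b) to the prior for the periodic spline, which is the spline used in Wahba's Monte Carlo study. Let $n\ge4$ be even and $t_i=i/n$. Let $\phi_\nu$, $-n/2<\nu\le n/2$, be the real orthonormal Fourier basis of $\mathbb R^n$, with $\phi_\nu$ of frequency $|\nu|$. The matrix $I-A(\lambda)$ is circulant, with eigenvectors $\phi_\nu$ and eigenvalues

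$$w_\nu(\lambda)=\frac{\lambda\kappa_\nu}{1+\lambda\kappa_\nu},\qquad\kappa_\nu=(2\pi\nu)^{2m}.$$

All the $a_{ii}(\lambda)$ equal $a(\lambda)=1-n^{-1}\sum w_\nu(\lambda)$, which we call the leverage.

In the *spline prior model* with parameter $\lambda_0$, the coefficients $\langle g,\phi_\nu\rangle$, $\nu\neq0$, are independent $N(0,\sigma^2/(\lambda_0\kappa_\nu))$. The constant term is fixed arbitrarily, and the errors are $N(0,\sigma^2)$, independent of each other and of $g$. Put $a_0=a(\lambda_0)$. For $\nu\ne0$ the variance of $\langle y,\phi_\nu\rangle$ is $\sigma^2/w_\nu(\lambda_0)$, so $v=\sigma^2/(1-a_0+1/n)$. If $a_0\le1/2$ we may take $s^2=v/2$ in (3.1). Every procedure of level $1-\alpha$ over $\mathcal N(0)$ then satisfies

$$EL\ge\frac{z\sigma}{\sqrt{1-a_0+1/n}}. \tag{3.4}$$

The choice $s^2=v/2$ has a Bayesian meaning. It moves white noise from the errors into the prior until the influence matrix $I-s^2\Sigma^{-1}$ has diagonal $1/2$. The posterior mean of $G_i$ is then halfway between $y_i$ and its best prediction from the other observations, as in (2.4).

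## 4. ON THE LENGTH WHEN $\lambda$ IS CHOSEN BY GCV

We keep the periodic spline, fix $m\ge1$ and $\alpha$, and let $n\to\infty$ through even values. Take

$$k=\lfloor\alpha n\rfloor,\qquad\delta=(\log n)^{-2},\qquad\Lambda=\{\exp(j\delta):j\in\mathbb Z\}\cap[n^{-2m-1},n].$$

Let $\bar L\ge L$ be the mean length of the convex hulls of the reflected sets of the GCV rule.

**Theorem 3.** *(a) Let $g$ be a fixed function of bounded variation on $[0,1]$. Let the errors have a fixed law as in Theorem 2(a), with finite variance $\sigma^2$. Then $EL\to q$ and $E\bar L\to q$.*

*(b) In the spline prior model, let $\sigma$ and $\lambda_0\in[n^{-2m-1},n]$ depend on $n$ in any way such that $a_0\le1/2$. Then $EL$ and $E\bar L$ both equal*

$$\frac{z\sigma}{\sqrt{1-a_0}}\,(1+o(1)).$$

One procedure, given neither $\sigma$, $\lambda_0$ nor the error law, thus attains the bounds of Theorem 2(a), (3.3) and (3.4). When the errors are in fact normal, protection against all of $\mathcal S$ costs nothing asymptotically. Part (a) allows kinks and jumps, and $g$ need not be periodic. Dividing (b) by the Bayes length $2z\sigma\sqrt{a_0}$ gives (1.3). We make no optimality claim for $a_0>1/2$. An efficiency theorem in the spirit of (b), for conformal prediction in ridge regression, was given by Burnaev and Vovk (2014).

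The difficulty is that $\hat\lambda$ varies with both $i$ and $u$. We first record some properties of $H(\lambda)$. It is symmetric, with unit diagonal and eigenvalues $\rho_\nu(\lambda)=w_\nu(\lambda)/(1-a(\lambda))$. The GCV function equals $\|H(\lambda)y\|^2/n$. We have

$$(2|\nu|/n)^{2m}w_{n/2}\le w_\nu\le w_{n/2},$$

and at least half of the frequencies satisfy $|\nu|\ge n/4$. Also, the derivatives of $\log w_\nu$ and $\log(1-a)$ with respect to $\log\lambda$ lie in $[0,1]$. Hence $\rho_0=0$ and, for $\nu\ne0$,

$$n^{-2m}\le\rho_\nu\le K:=2\cdot4^m,\qquad\left|\frac{d\log\rho_\nu}{d\log\lambda}\right|\le1. \tag{4.1}$$

Since $H$ is positive semidefinite and annihilates only constants, $|h_{ji}|<1$ for $j\ne i$, as was assumed in (2.4).

In case (a) put $e=\varepsilon$. In case (b), the procedure is equivariant under changes of location and scale, so we may take the constant term to be zero and $\sigma^2=1-a_0$. We then put $e=H(\lambda_0)y$ and $q=z$. With this normalization $\langle y,\phi_\nu\rangle$ has variance $1/\rho_\nu(\lambda_0)$ for $\nu\ne0$. So $e$ has covariance $H(\lambda_0)$, and its entries are standard normal.

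Let $J\asymp\log^3n$ be the size of $\Lambda$, and let $l=\lfloor n/\log n\rfloor$. Write $Q_j(x)$ for the $j$th largest of the absolute values of the entries of $x$. Define

$$D_\lambda=H(\lambda)y-e,\qquad\Gamma=\max_{\lambda\in\Lambda}|\langle e,D_\lambda\rangle|,\qquad\omega_i=\max_{\lambda\in\Lambda}\frac{|D_{\lambda,i}|}{\|D_\lambda\|},$$

with $0/0=0$, and let $B=\{i:\omega_i>n^{-1/3}\}$. Note that $\sum_i\omega_i^2\le J$. The probabilistic part of the proof is contained in the following lemma.

**Lemma 1.** *In both cases:*

*(i) $E\|e\|^2=O(n)$ and $EQ_{k+1-l}(e)\to q$;*

*(ii) $E\Gamma=O(\sqrt{Jn})$;*

*(iii) $E\|D_{\lambda_*}\|^2=o(n/J)$ for some nonrandom $\lambda_*\in\Lambda$;*

*(iv) $E\|y\|^2\cdot E(\#B)=o(n^2/J)$.*

*Proof of Lemma.* (i) The first assertion is clear. For bounded Lipschitz $f$, $n^{-1}\sum f(e_i)\to Ef(e_1)$ in probability. In case (a) this is the law of large numbers. In case (b) the Gaussian Poincaré inequality bounds the variance by $K\operatorname{Lip}(f)^2/n$. The distribution function of $|e_1|$ is continuous and strictly increasing at $q$, and $(k+1-l)/n\to\alpha$. Hence $Q_{k+1-l}(e)\to q$ in probability. The inequality $Q_j(e)^2\le\|e\|^2/j$ gives uniform integrability.

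(ii) In case (a),

$$\langle e,D_\lambda\rangle=\langle\varepsilon,Hg\rangle+\sum_{i\ne j}h_{ij}\varepsilon_i\varepsilon_j.$$

The two terms have second moments at most $\sigma^2K^2\|g\|^2$ and $2\sigma^4K^2n$. In case (b),

$$\langle e,D_\lambda\rangle=\sum_{\nu\ne0}(\rho_\nu(\lambda)-\rho_\nu(\lambda_0))Z_\nu^2$$

with independent standard normal $Z_\nu$. This has mean zero, because $\operatorname{tr}H(\lambda)=n$ for all $\lambda$, and variance at most $2K^2n$. In either case, summing the second moments over $\Lambda$ gives $E\Gamma^2=O(Jn)$.

(iii) In case (b) choose $\lambda_*$ with $|\log(\lambda_*/\lambda_0)|\le\delta$. By (4.1), $\|D_{\lambda_*}\|\le(\exp\delta-1)\|e\|$, and $\delta^2J\to0$.

In case (a) choose $\lambda_*\asymp n^{-m}$, so that $\operatorname{tr}A^2\le\operatorname{tr}A=O(n^{1/2})$. Summation by parts gives $|\langle g,\phi_\nu\rangle|\le C\sqrt n/|\nu|$ for $\nu\neq0$, and therefore

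$$\|(I-A)g\|^2\le C^2n\sum_{\nu\ne0}\frac{\min(1,\lambda_*\kappa_\nu)^2}{\nu^2}=O(n^{1/2}).$$

Since $(1-a)D_{\lambda_*}=(I-A)g-A\varepsilon+a\varepsilon$, we obtain $E\|D_{\lambda_*}\|^2=O(n^{1/2})$.

(iv) In case (a), $E\|y\|^2=O(n)$ and $\#B\le Jn^{2/3}$. In case (b), $E\|y\|^2\le n^{2m+1}$ by (4.1). The Fourier coefficients of $D_\lambda$ are then independent and symmetric, and the entries of each $\phi_\nu$ are at most $\sqrt{2/n}$ in absolute value. Hoeffding's inequality, applied given the absolute values of the coefficients, yields

$$P\{|D_{\lambda,i}|>t\|D_\lambda\|\}\le2\exp(-nt^2/4).$$

Thus $E(\#B)\le2nJ\exp(-n^{1/3}/4)$. ∎

*Proof of Theorem 3.* By Theorem 1 the procedure has level $1-\alpha$ over $\mathcal S$. In view of Theorem 2(a) and (3.4), it suffices to show that $\limsup E\bar L\le q$.

Let $u\in S_i$, and put $\Delta=u-y_i$ and $\lambda=\hat\lambda(y^{i,u})$. Since $i$ is not flagged,

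$$|\Delta+(H(\lambda)y)_i|\le Q_{k+1}(H(\lambda)y^{i,u}). \tag{4.2}$$

We first dispose of the indices in $B$. The right side of (4.2) is at most $K(\|y\|+|\Delta|)/\sqrt k$. Once $k\ge4K^2$, it follows that

$$|\Delta|\le b_i:=2\max_{\lambda'\in\Lambda}|(H(\lambda')y)_i|+2K\|y\|/\sqrt k.$$

Thus $\operatorname{diam}C_i^F\le b_i$, and $\sum b_i^2\le CJ\|y\|^2$. By the Cauchy–Schwarz inequality and (iv),

$$E\,\frac1n\sum_{i\in B}\operatorname{diam}C_i^F\le\frac1n\left(CJ\,E\|y\|^2\,E(\#B)\right)^{1/2}\to0. \tag{4.3}$$

For the other indices we use the fact that $\lambda$ minimizes the GCV function of $y^{i,u}$. With $U=\|H(\lambda_*)y\|$,

$$\|H(\lambda)y\|\le\|H(\lambda_*)y^{i,u}\|+K|\Delta|\le U+2K|\Delta|.$$

Square this, and expand $\|Hy\|^2=\|e\|^2+2\langle e,D\rangle+\|D\|^2$ at both $\lambda$ and $\lambda_*$. The result is

$$\|D_\lambda\|^2\le\|D_{\lambda_*}\|^2+4\Gamma+4K|\Delta|U+4K^2\Delta^2.$$

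Take square roots and use $2\sqrt{K|\Delta|U}\le n^{-1/4}U+n^{1/4}K|\Delta|$. This gives

$$\|D_\lambda\|+K|\Delta|\le W+4Kn^{1/4}|\Delta|,\qquad W:=\|D_{\lambda_*}\|+2\sqrt\Gamma+n^{-1/4}U. \tag{4.4}$$

The variable $W$ depends on neither $i$ nor $u$. By (i)–(iii), $EW=o(\sqrt{n/J})$.

Now write $H(\lambda)y^{i,u}=e+x$, where $\|x\|\le\|D_\lambda\|+K|\Delta|$. At most $l$ entries of $x$ exceed $\|x\|/\sqrt l$ in absolute value, so

$$Q_{k+1}(e+x)\le Q_{k+1-l}(e)+\|x\|/\sqrt l.$$

The left side of (4.2) is at least $|\Delta+e_i|-\omega_i\|D_\lambda\|$. Combining these facts with (4.4),

$$|\Delta+e_i|\le Q_{k+1-l}(e)+(\omega_i+l^{-1/2})(W+4Kn^{1/4}|\Delta|).$$

Put $\gamma_n=4Kn^{1/4}(n^{-1/3}+l^{-1/2})$, which tends to zero. For $i\notin B$, the inequality $|\Delta|\le|\Delta+e_i|+|e_i|$ gives

$$(1-\gamma_n)|\Delta+e_i|\le Q_{k+1-l}(e)+(\omega_i+l^{-1/2})W+\gamma_n|e_i|. \tag{4.5}$$

The right side does not involve $u$, and $\operatorname{diam}C_i^F=\frac12\operatorname{diam}S_i$. So the right side also bounds $(1-\gamma_n)\operatorname{diam}C_i^F$.

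Sum (4.5) over $i\notin B$, divide by $n$ and take expectations. The first term contributes at most $q+o(1)$, by (i). The second contributes $o(1)$, because $n^{-1}\sum\omega_i\le\sqrt{J/n}$ and $l^{-1/2}=O(\sqrt{J/n})$. The third contributes $O(\gamma_n)$. Together with (4.3), this proves the theorem. ∎

## 5. THE NUMBER OF POINTS MISSED, AND A ROUGH KNOWLEDGE OF $\sigma^2$

Theorem 1 controls only the mean of $M$. Sample splitting gives control of its tail. Let $I$ be a fixed set of $p$ indices. For $i\in I$, let $\mu_i$ now be any function of the observations outside $I$, for example the cross validated spline fitted to them. Put $X_i=y_i-\mu_i$, take $1\le k\le p$, and use the intervals

$$\tfrac12(y_i+\mu_i)\pm\tfrac12Q_k(X),\qquad i\in I. \tag{5.1}$$

Let $M_I$ count their misses. Taking $I$ to be the odd and then the even indices gives intervals at all $n$ points.

**Theorem 4.** *For every $g$ and every error law in $\mathcal S$, we have $EM_I\le k$. For every integer $j\ge k$,*

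$$P\{M_I\ge j\}\le P\{\operatorname{Bin}(j+k-1,\tfrac12)\ge j\}\le\exp\left\{-\frac{(j-k+1)^2}{2(j+k-1)}\right\}. \tag{5.2}$$

*If $p\ge j+k-1$, the first inequality in (5.2) cannot be improved.*

Counting fair signs in this way is familiar from the knockoff filter (Barber and Candès (2015), Janson and Su (2016)).

Wahba noted that an experimenter who knew the order of magnitude of $\sigma^2$ could have detected the failures in her simulations. The next theorem measures the value of a lower bound on $\sigma^2$ when coverage is required for all $g$. For $\sigma\ge\sigma_0>0$ put

$$\ell(\sigma)=\begin{cases}2z\sigma_0\sqrt{1-\sigma_0^2/\sigma^2},&\sigma^2\le2\sigma_0^2,\\ z\sigma,&\sigma^2\ge2\sigma_0^2.\end{cases}$$

**Theorem 5.** *Let the errors be independent $N(0,\sigma^2)$, with $\sigma\ge\sigma_0>0$. Every procedure of level $1-\alpha$ over $\mathcal N(\sigma_0)$ has $EL\ge\ell(\sigma)$ for all $n$ and $g$. For $t_i=i/n$ and even $n$, there is a sequence of interval procedures, each of level $1-\alpha$ over $\mathcal N(\sigma_0)$, such that $EL\to\ell(\sigma)$ for every fixed $\sigma\ge\sigma_0$ and every fixed $g$ of bounded variation.*

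Since $\ell(\sigma)<z\sigma$ exactly when $\sigma_0^2>\sigma^2/2$, a lower bound that is off by a factor of two or more gives no asymptotic gain.

*Proof of Theorem 4.* Consider the $k$-rule that flags the largest $|X_i|$, $i\in I$. If $i\in I$ and $u\in S_i$, then $|u-\mu_i|$ is at most the $k$th largest of the other $|X_j|$, and so at most $Q_k(X)$. Thus (5.1) contains the reflected set, and (2.3) gives $EM_I\le k$.

Condition on the observations outside $I$ and on the $|\varepsilon_i|$, $i\in I$. Put $d_i=g_i-\mu_i$. Each $i\in I$ has two fixed numbers, $|d_i+|\varepsilon_i||$ and $|d_i-|\varepsilon_i||$. An independent fair sign decides which of them is $|X_i|$. Call that number seen and the other hidden. Interval $i$ misses exactly when its hidden number exceeds $Q_k(X)$.

List the $2p$ numbers in decreasing order, breaking ties in a fixed way. We may assume $j\le p$. The numbers exceeding $Q_k(X)$ form an initial segment with at most $k-1$ seen entries. If $M_I\ge j$, this segment has at least $j$ hidden entries. Whether it is longer or shorter than $j+k-1$, the first $j+k-1$ entries of the list then include at least $j$ hidden ones. Among these entries, hidden minus seen is therefore at least $c=j-k+1\ge1$.

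An index with both numbers among these entries contributes zero to the difference. An index with one contributes a fair sign. The difference is thus a sum $\Xi_r$ of $r$ independent signs, where $r\le j+k-1$ is fixed and has the parity of $c$. For such $r$,

$$P\{\Xi_{r+2}\ge c\}-P\{\Xi_r\ge c\}=\tfrac14\left(P\{\Xi_r=c-2\}-P\{\Xi_r=c\}\right)\ge0.$$

Hence $P\{M_I\ge j\}\le P\{\Xi_{j+k-1}\ge c\}$, which is the binomial probability in (5.2). The second inequality is Hoeffding's.

For sharpness take $\mu_i=0$, $g_i=i$ and $\varepsilon_i=\pm i$. The two numbers of index $i$ are $2i$ and $0$. If $p\ge j+k-1$, then $M_I\ge j$ exactly when at least $j$ of the $j+k-1$ largest numbers are hidden, and these belong to distinct indices. ∎

*Proof of Theorem 5.* The lower bound is (3.1) with $v=\sigma^2$ and $s^2=\max(\sigma_0^2,\sigma^2/2)$.

For the construction, rescale so that $\sigma_0=1$. Let $I$ be the odd and the even indices in turn, so that $p=n/2$. Let $\mu_i$ be the mean of the $\lceil\sqrt n\rceil$ observations outside $I$ nearest to $t_i$. Fix $0<\beta<\alpha$, and put $k=\lfloor\beta p\rfloor$ and $z_\beta=\Phi^{-1}(1-\beta/2)$. Let $\hat P$ be the empirical distribution function of the $X_i$, and set

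$$\hat s^2=p^{-1}\sum_{i\in I}X_i^2,\qquad\hat a=(1-\hat s^{-2})_+,$$

$$\Omega=\left\{\tfrac12\le\hat s^2\le2,\ \ \sup_x|\hat P(x)-\Phi(x/\hat s)|\le1/\log n\right\}.$$

Off $\Omega$ use (5.1). On $\Omega$ use

$$\mu_i+\hat aX_i\pm\left(z_\beta\sqrt{\hat a}+\alpha-\beta\right). \tag{5.3}$$

*Coverage.* Condition on the observations outside $I$, so that $X_i=d_i+\varepsilon_i$ with $d$ fixed. Let $M_I'$ count the misses of (5.3). The fraction of $I$ missed is at most

$$\beta+(M_I/p-\beta)_++(M_I'/p-\beta)_+1_\Omega.$$

By (5.2), the second term has expectation $O(p^{-1/2})$, uniformly in $d$ and $\sigma$. We claim that the expectation of the third tends to zero uniformly in $d$ and $\sigma\ge1$. Suppose not, and take a sequence $(d^{(n)},\sigma_n)$ along which this expectation, and hence $P(\Omega)$, stays bounded away from zero.

Let $\pi_n$ be the empirical law of the $d_i$. Then $\bar P=E\hat P$ is the distribution function of $\pi_n*N(0,\sigma_n^2)$. Using $\operatorname{Var}\hat P(x)\le1/p$ at $\lceil p^{1/3}\rceil$ equally spaced quantiles of $\bar P$, and monotonicity between them, we get

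$$E\sup_x|\hat P(x)-\bar P(x)|=O(p^{-1/3}). \tag{5.4}$$

So for large $n$ the event $\Omega$ meets the event $\sup|\hat P-\bar P|\le1/\log n$. There are therefore numbers $s_n^2\in[1/2,2]$ with $\sup_x|\bar P(x)-\Phi(x/s_n)|\to0$. Pass to a subsequence on which $s_n\to s$. Then $(\hat s-s)1_\Omega\to0$ in probability. The density of $\bar P$ is at most $1/\sigma_n$, so $\sigma_n$ is bounded, and we may assume $\sigma_n\to\sigma\ge1$.

The characteristic function of $\pi_n$ now converges to $\exp\{-(s^2-\sigma^2)t^2/2\}$. Hence $s\ge\sigma$ and $\pi_n\to N(0,s^2-\sigma^2)$. By independence of the errors, the empirical law of the pairs $(d_i,\varepsilon_i)$ converges in probability to the product of this law and $N(0,\sigma^2)$.

Put $a=1-s^{-2}\in[0,1/2]$. On $\Omega$, the errors of the centers in (5.3) are $(1-\hat a)d_i-\hat a\varepsilon_i$. Their empirical law converges to a centered normal law with variance

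$$(1-a)^2(s^2-\sigma^2)+a^2\sigma^2=(1-a)-(1-2a)\sigma^2\le a.$$

The half-width in (5.3) converges to a number strictly larger than $z_\beta\sqrt a$. Hence $(M_I'/p-\beta)_+1_\Omega\to0$ in probability. This contradiction proves the claim.

For each $\beta<\alpha$ the procedure therefore has level $1-\alpha$ for all large $n$. Let $\beta=\beta_n$ increase to $\alpha$ slowly enough to preserve this, and report the whole line for the finitely many remaining $n$.

*Length.* Fix $\sigma\ge1$ and $g$ of bounded variation. Each increment $g_{j+1}-g_j$ affects the bias of $O(\sqrt n)$ of the $\mu_i$, so $\sum_i|g_i-E\mu_i|=O(\sqrt n)$. These biases are bounded, and $\operatorname{Var}\mu_i=O(n^{-1/2})$. Hence $p^{-1}\sum Ed_i^2=O(n^{-1/2})$. With (5.4), this shows that $\hat s-\sigma$ and $\sup_x|\hat P(x)-\Phi(x/\sigma)|$ are both $O_P(n^{-1/4})$.

It follows that $P(\Omega)\to1$ if $\sigma^2<2$, and $P(\Omega)\to0$ if $\sigma^2>2$. The length of (5.3) tends in probability to $2z\sqrt{1-\sigma^{-2}}$, and that of (5.1) to $z\sigma$. At $\sigma^2=2$ these limits coincide. The first length is bounded, and the second is uniformly integrable because $Q_k(X)^2\le\|X\|^2/k$. Therefore $EL\to\ell(\sigma)$. ∎
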